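# Optimal Unravelings of Graph Pattern Queries: Constants, Depth and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuro-symbolic query processor can handle a cyclic query by evaluating a tree-like unraveling of it. Cucumides et al. proved that the unraveling of depth $d$ is the best safe approximation among tree-like queries of depth $d$, provided the query has no constants. We remove both the restriction on constants and the bound on the depth of the competing queries. If a query of size $n$ has a best tree-like or acyclic approximation, then a suitable unraveling of depth $O(n)$ is one. For approximations of generalized hypertree width $k$, depth $O(n^9)$ suffices, whatever the value of $k$. We also determine how hard it is to decide whether a best approximation exists. The problem is in polynomial time for tree-like and for acyclic approximations, where the published bound for the latter was doubly exponential. It is NP-complete for every fixed width $k\ge2$.

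## 1 Introduction

Many learning-based methods for querying incomplete knowledge graphs evaluate a query from its leaves to its root, and so require it to be a tree. Cucumides et al. [8] extend such methods to cyclic patterns by *unraveling* the pattern to a chosen depth $d$. The unraveling is *safe*: it keeps every answer of the original query. Their main guarantee [8, Proposition 3.2] is that no safe tree-like query of depth $d$ is more precise, as long as the pattern contains no constants.

This guarantee leaves several questions open. Queries over knowledge graphs usually mention constants. A query of larger depth may be more precise, and one would like to know when further unraveling stops helping. One may also allow approximations that are more general than trees, such as queries of generalized hypertree width $k$.

The last setting was studied by Barceló, Romero and Zeume [3]. They showed that a best safe approximation need not exist, and that its existence can be decided in 2EXPTIME for $k=1$. For $k\ge2$ they left even decidability open.

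Our main contribution is a **polynomial bound on the depth of optimal unravelings, together with the complexity of deciding whether an optimum exists**. In more detail:

**(1)** We give an unraveling that is *optimal at every depth for all graph pattern queries*, including those with constants. If a best tree-like approximation of unrestricted depth exists, linear depth reaches it. Existence can be tested in polynomial time.

**(2)** For every width $k$, and for relations of any arity, an unraveling of *polynomial depth* is optimal whenever an optimum exists. The polynomial does not depend on $k$, although the optimum may have exponential size.

**(3)** Deciding whether an optimum of width $k$ exists is in *polynomial time for $k=1$* and *NP-complete for every fixed $k\ge2$*.

## 2 Preliminaries

**Queries.** A *query* is a finite conjunction of relational atoms of positive arity, whose terms are variables or constants. Some variables are *targets*. Targets and constants are called *parameters*. The other variables are existentially quantified, and we write $\mathrm{var}(q)$ and $\mathrm{var}(e)$ for those of a query $q$ and of an atom $e$. The *size* $n$ of $q$ is its total number of argument positions.

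A *graph pattern query* has binary relations and one target $x$. Its atoms are edges, and an edge $R(a,b)$ may also be read as $R^{-1}(b,a)$.

**Containment.** We only compare queries with the same targets. We write $q\subseteq p$ if, on every database, each answer of $q$ is an answer of $p$. A *homomorphism* $p\to q$ is a map on terms that fixes parameters and sends atoms to atoms. All occurrences of a constant count as one term. Then $q\subseteq p$ if and only if $p\to q$ [6]. Every query retracts onto a *core*, which is an equivalent query all of whose endomorphisms are automorphisms.

**Tree-like queries and width.** As in [8], a graph pattern query is *tree-like* if it can be drawn as a tree rooted at $x$, without loops or parallel edges, with constants only at the leaves. Each variable labels one node, while a constant may label several leaves.

A subset of $\mathrm{var}(q)$ is a *$k$-union* if it is the union of $\mathrm{var}(e)$ over at most $k$ atoms $e$. Subsets of $k$-unions are *covered*. A *decomposition of width $k$* is a tree whose nodes carry covered sets, called *bags*, such that:

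- each $\mathrm{var}(e)$ lies in a bag;
- the bags containing a given variable form a subtree.

Following [3, 7], $\mathsf{GHW}(k)$ is the class of queries with such a decomposition. Queries in $\mathsf{GHW}(1)$ are called *acyclic*.

**Approximations.** A query $p$ is *safe* for $q$ if $q\subseteq p$. It is an *optimal approximation* of $q$ in a class $\mathcal C$ if it belongs to $\mathcal C$, is safe, and is contained in every safe query of $\mathcal C$. For $\mathcal C=\mathsf{GHW}(k)$, which is closed under conjunction, these are the $\mathsf{GHW}(k)$-overapproximations of [3].

## 3 Optimal approximation by unraveling

We first define the unravelings and then state their guarantees.

### 3.1 Unraveling through constants

The unraveling of [8] stops when it meets a constant. Ours records the constant as a leaf and also continues through a variable that stands for it.

Let $q$ be a graph pattern query and $d\ge1$. The tree-like query $W_d(q)$ has one variable for each walk $x=a_0,R_1,a_1,\dots,R_j,a_j$ in $q$ with $j\le d$. Walks may backtrack and may pass through constants. The walk of length zero is the target, and every other walk is attached to its prefix by its last relation. In addition, if a walk of length less than $d$ ends at $a$, it receives an $R$-edge to a leaf $c$ for each edge $R(a,c)$ of $q$ with $c$ a constant.

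Subtrees with the same last term and the same remaining depth are isomorphic. A bottom-up processor can therefore evaluate $W_d(q)$ with $O(dn)$ projections and intersections.

**Example 3.1.** Let $q(x)=R(x,c)\wedge S(c,y)$, with $c$ a constant. At every depth, the unraveling of [8] is $R(x,c)$. The tree-like query $R(x,c)\wedge R(x,u)\wedge S(u,y)\wedge S(c,y)$ is strictly more precise, and is equivalent to $q$. Up to renaming, it is part of $W_3(q)$. ◇

### 3.2 Unraveling at higher width

For width $k$ we use the unraveling $U^k_d(q)$ of [3, Lemma 1]. Take the tree of all sequences $(X_1,\dots,X_j)$ of $k$-unions with $j\le d$. Such a node holds a copy of each variable in $X_j$. The copy is inherited from the parent if the variable lies in $X_{j-1}$, and is fresh otherwise. The node also holds a copy of each atom $e$ with $\mathrm{var}(e)\subseteq X_j$. Parameters are not renamed. The resulting query is safe and lies in $\mathsf{GHW}(k)$.

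**Example 3.2.** Let $q_r$ have no parameters and have the atoms
$$R_i(s_{i-1},z_{i,a},z_{i,b}),\qquad E_i(z_{i,a},s_i),$$
for $1\le i\le r$ and distinct $a,b\in\{1,2,3,4\}$. Build $T_r$ starting from one copy of $s_0$. Each copy of $s_{i-1}$ gets its own copies of $z_{i,1},\dots,z_{i,4}$, with all the $R_i$-atoms. It also gets four copies of $s_i$, each joined by $E_i$ to a different triple of those four variables.

Then $T_r$ is a core and an optimal approximation of $q_r$ in $\mathsf{GHW}(2)$ (Appendix D.7). Every such approximation therefore has at least $4^r$ variables. ◇

### 3.3 Theoretical guarantees

The first result extends [8, Proposition 3.2] to all graph pattern queries and to competitors of any depth. Proofs are in the appendices.

**Theorem 3.1.** *Let $q$ be a graph pattern query of size $n$, possibly with constants, and let $d\ge1$.*

- **(Safety)** *$q\subseteq W_d(q)$.*
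- **(Optimality at depth $d$)** *$W_d(q)$ is contained in every safe tree-like query of depth at most $d$.*
- **(Optimality at all depths)** *If $q$ has an optimal tree-like approximation, then $W_{5n}(q)$ is one. Whether it has one can be decided in polynomial time.*

The next two results are our main ones. They hold for queries of any arity, with any number of targets and constants.

**Theorem 3.2 (Depth).** *Suppose that a query $q$ of size $n$ has an optimal approximation in $\mathsf{GHW}(k)$. Then $U^k_d(q)$ is one, where $d=n$ if $k=1$ and $d=2n^9$ if $k\ge2$.*

**Theorem 3.3 (Complexity).** *Deciding whether a given query has an optimal approximation in $\mathsf{GHW}(k)$ is in polynomial time for $k=1$, and is NP-complete for every fixed $k\ge2$.*

The main difficulty is membership in NP. By Example 3.2, the optimum is too large to be guessed. With unbounded arity, even its bags may have exponentially many shapes. We show that the core of an optimum is a hierarchy of blocks, each with at most $n^8$ variables, and that its automorphisms preserve this hierarchy. This gives short descriptions both of the optimum and of a proof that it is optimal.

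## 4 Related work

**Approximation of conjunctive queries.** Approximations within tractable classes were introduced in [2]. The work closest to ours is [3], which relates optimal safe approximations to the cover game of Chen and Dalmau [7]. For $k=1$ it decides existence in 2EXPTIME in general, in EXPTIME for fixed arity, and in polynomial time for Boolean queries over binary relations. For larger $k$ it shows that existence is equivalent to boundedness of the game. We use this connection throughout. In its terms, Theorem 3.2 says that a bounded game is polynomially bounded. Our lower bound rests on the hardness of checking generalized hypertree width [10, 11].

**Most specific concepts.** Optimal tree-like approximations correspond to most specific concepts in description logic. The query $W_d(q)$ is an elementary analogue of the depth-bounded concepts with nominals in [9]. Zarrieß and Turhan [14] use simulations to obtain a polynomial existence test and depth bound for the logic $\mathcal{EL}$, which has neither inverse relations nor nominals. Inverse relations are treated in [5, 12]. Appendix B follows this use of simulations.

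**Combinatorial tools.** Our algorithm for $k=1$ adapts the Graham–Yu–Özsoyoğlu reduction for acyclic hypergraphs [13]. Lemma D.3 averages a form of the four-point condition for trees [4] over a group. Lemma D.4 uses the path-averaging argument behind the expansion bound of Babai and Szegedy [1].

## 5 Conclusions

Unravelings can be made optimal in the presence of constants, and polynomial depth reaches the best approximation whenever there is one. These guarantees concern the exact semantics of queries, and not the scores of a trained model.

Two questions remain. Our hardness proof uses relations of unbounded arity, so for graph patterns and $k\ge2$ we obtain only the NP upper bound. We have also not determined the best exponent in Theorem 3.2.

## A Connection to games

Fix $k$. A *position* from $p$ to $p'$ is a map $f$ from a covered set $X\subseteq\mathrm{var}(p)$ to the terms of $p'$. Extended by the identity on parameters, it must send each atom $e$ with $\mathrm{var}(e)\subseteq X$ to an atom of $p'$.

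Every position *survives* $0$ rounds. A position $f$ on $X$ survives $d+1$ rounds if, for every covered $Y$, some position on $Y$ agrees with $f$ on $X\cap Y$ and survives $d$ rounds. A position is *winning* if it survives any number of rounds. We write $p\rightsquigarrow p'$ if the empty map is a winning position.

By finiteness, the winning positions form the largest family with the *forth property*: for every member $f$ and every covered $Y$, some member on $Y$ agrees with $f$ where both are defined. Restrictions of homomorphisms to covered sets are winning.

We use four standard facts [3, 7].

- **(G1)** If $f$ is winning and $g$ survives $d$ rounds, then $gf$, when defined, survives $d$ rounds.
- **(G2)** Fix a decomposition of $p$ of width $k$. Every winning position on a subset of a bag extends to a homomorphism. If the decomposition is rooted, has at most $d$ nodes on each branch, and the empty position from $p$ to $p'$ survives $d$ rounds, then $p\to p'$.
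- **(G3)** $U^k_d(q)\to p$ if and only if the empty position from $q$ to $p$ survives $d$ rounds.
- **(G4)** A covered set carries at most $n^k$ winning positions into a query of size $n$. For fixed $k$ they can be listed in polynomial time.

Here (G1) follows by composing answers, (G2) by playing down the decomposition, and (G3) is [3, Lemma 1]. For (G4), a position on a $k$-union is determined by the images of its at most $k$ atoms, and the winning ones are computed as a greatest fixed point.

**Lemma A.1 (cf. [3]).** *A query $T\in\mathsf{GHW}(k)$ is an optimal approximation of $q$ if and only if $T\to q$ and $q\rightsquigarrow T$.*

*Proof.* If $T$ is optimal, every $U^k_d(q)$ maps to it, and (G3) applies. Conversely, let $p\in\mathsf{GHW}(k)$ be safe. Then $p\to q\rightsquigarrow T$, so $p\to T$ by (G1) and (G2). ∎

The class $\mathsf{GHW}(k)$ is closed under retracts: intersect the bags with the retract, and cover them by the retracted atoms. So if $q$ has an optimal approximation, it has one that is a core.

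Let $T$ be such an *optimal core*, let $\Gamma$ be its automorphism group, and fix a decomposition $\mathcal D$ of $T$ of width $k$. Call $X\subseteq\mathrm{var}(T)$ *local* if $\gamma X$ lies in a bag for some $\gamma\in\Gamma$.

**Lemma A.2.** *Let $h:T\to q$ be a homomorphism and let $X$ be local.*

*(a) Every winning position from $T$ to $T$ on $X$ extends to an automorphism.*

*(b) The map $h$ sends $X$ injectively into $\mathrm{var}(q)$, and its inverse $h(X)\to X$ is winning.*

*(c) Every winning position $g$ from $q$ to $T$ defined at $h(u)$ satisfies $g(h(u))\in\Gamma u$.*

*(d) Variables with the same image under $h$ lie in the same orbit, and so do atoms with the same image.*

*Proof.* (a) After applying an automorphism, $X$ lies in a bag. By (G2) the position extends to an endomorphism, and $T$ is a core.

(b) Since $q\rightsquigarrow T$, there is a winning position $g$ on $h(X)\cap\mathrm{var}(q)$. By (a), $gh$ agrees on $X$ with some $\gamma\in\Gamma$. Hence $h$ is injective on $X$ and takes no parameter as a value there. Its inverse is $\gamma^{-1}g$.

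(c) Apply (a) to $gh$ on $\{u\}$.

(d) If $h(e)=h(e')$, compose $h$ on $\mathrm{var}(e)$ with the inverse of $h$ on $\mathrm{var}(e')$, and apply (a). Variables are treated in the same way. ∎

## B Details of Theorem 3.1

**Safety and optimality at depth $d$.** Sending each walk to its last term gives a homomorphism $\mathrm{end}:W_d(q)\to q$.

Now let $p$ be tree-like of depth at most $d$, with $h:p\to q$. Send each variable $v$ of $p$ to the walk obtained by applying $h$ to the path from the root to $v$. This preserves edges between variables. If $R(v,c)$ is an edge to a constant, then $v$ has depth less than $d$ and $R(h(v),c)$ is an edge of $q$. The required leaf is therefore present, and $p\to W_d(q)$.

**Simulations.** A *simulation* from $q$ to $p$ is a relation between their terms such that, for each related pair $(a,b)$ and each edge $R(a,a')$ of $q$, read in either direction:

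- **(S1)** $p$ has an edge $R(b,b')$ with $(a',b')$ related;
- **(S2)** if $a'$ is a constant, then $p$ has the edge $R(b,a')$.

Write $a\preceq b$ if some simulation contains $(a,b)$, and $a\equiv b$ if also $b\preceq a$. The relation $\preceq$ is transitive and computable in polynomial time, and $a\preceq h(a)$ for every homomorphism $h$.

A simulation containing $(x,x)$ gives $W_d(q)\to p$ for all $d$, by working down from the root. For the converse, take the pairs $(a,b)$ such that the tree of walks from $a$, with its constant leaves, maps to $p$ at $b$ for every depth. These pairs form a simulation because $p$ is finite. Thus a safe tree-like $p$ is optimal exactly when some simulation from $q$ to $p$ contains $(x,x)$.

**Normalization.** Discard everything outside the connected component of $x$. Introduce a variable $\tilde c$ for each constant $c$, and put $\tilde v=v$ for variables. Replace each edge $R(a,b)$ by $R(\tilde a,\tilde b)$, $R(\tilde a,b)$ and $R(a,\tilde b)$.

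The new query maps to the old one, and the pairs $(a,\tilde a)$ form a simulation in the other direction. So the two have the same safe tree-like queries. We may therefore assume that $q$ is connected, has no edge between constants, and has $m\le3n/2$ edges.

**Essential walks.** An edge $R(a,b)$ is *maximal* if $R(a,b')$ and $b\preceq b'$ imply $b'\preceq b$. It is *open* if it is maximal and there is no constant $c$ with $R(a,c)$ and $b\preceq c$. A nonempty walk is *essential* if:

- it starts with an open edge from $x$, or with a maximal edge from a constant;
- all its later edges are open;
- it has no consecutive edges $R(a,b)$, $R^{-1}(b,a')$ with $a'\preceq a$.

Whether an edge may be appended depends only on the preceding edge. So the existence of an infinite essential walk is a reachable-cycle test, which takes polynomial time. If there is none, essential walks have length at most $2m$. Since $3m+1\le5n$, the next lemma and optimality at depth $5n$ complete the proof.

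**Lemma B.1.** *If there is an infinite essential walk, then $q$ has no optimal tree-like approximation. Otherwise $W_{3m+1}(q)$ is one.*

*Proof.* Suppose that $a_0,R_1,a_1,\dots$ is infinite and essential, and that $p$ is optimal, with $h:p\to q$. We construct a walk of variables $t_i\equiv a_i$ in $p$.

If $a_0=x$, start with $t_0=x$. If $a_0$ is a constant $c$, connectivity gives a term $t_1$ of $p$ with $a_1\preceq t_1$. By (S2), $R_1(c,t_1)$ is an edge of $p$, so $t_1$ is a variable. We have $a_1\preceq t_1\preceq h(t_1)$, and maximality gives $t_1\equiv a_1$. In this case start with $t_1$.

Given $t_i\equiv a_i$, two applications of (S1) give edges $R_{i+1}(t_i,t_{i+1})$ and $R_{i+1}(a_i,b)$ with $a_{i+1}\preceq t_{i+1}\preceq b$. By maximality, $t_{i+1}\equiv a_{i+1}$. If $t_{i+1}$ were a constant $c$, then $q$ would contain $R_{i+1}(a_i,c)$ by (S2), with $a_{i+1}\preceq c$. This contradicts openness.

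If $t_{i+1}=t_{i-1}$, then $R_{i+1}=R_i^{-1}$ because $p$ has no parallel edges, and $a_{i+1}\equiv a_{i-1}$. This is also excluded. We obtain an infinite non-backtracking walk in a finite tree, a contradiction.

Now suppose that no essential walk is infinite, and let $p=W_{3m+1}(q)$. For each constant $c$, choose a walk $w_c$ from $x$ to $c$ of length at most $m$. Call the following terms of $p$ *kept*: the root, the constants, the essential walks from $x$, and each $w_c$ followed by an essential walk from $c$. Kept variables have depth at most $3m$, so they carry all their constant leaves.

We claim that $\{(a,t): t\text{ is kept and }a\preceq\mathrm{end}(t)\}$ is a simulation. Condition (S2) holds when $t$ is a variable. It is vacuous when $t$ is a constant, because constants are not adjacent. For (S1), given $R(a,a')$, choose a maximal edge $R(\mathrm{end}(t),b)$ with $a'\preceq b$.

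- If $t$ is a constant $c$, answer with $w_c$ followed by this edge. That variable has the required edge to $c$.
- If $t$ is a variable and the edge is not open, answer with the constant that witnesses this.
- If $t$ is a variable and appending the edge gives an essential walk, answer with that child.
- Otherwise, the essential walk of $t$ ends with an edge $R^{-1}(a'',\mathrm{end}(t))$ such that $b\preceq a''$. Answer with the constant $a''$ if this is a one-edge walk from a constant, and with the parent of $t$ otherwise.

The simulation contains $(x,x)$, so $p$ is optimal. ∎

## C Details of Theorems 3.2 and 3.3 for $k=1$

A *move* is a winning position from $q$ to $q$. It is *reversible* if it maps injectively into $\mathrm{var}(q)$ and its inverse is a move. If all moves on single variables are reversible, then "$a\mapsto b$ is a move" is an equivalence relation. Every move preserves its *classes*.

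Let $V$ be a union of classes. The *traces* of $V$ are the sets $\mathrm{var}(e)\cap V$ for atoms $e$. Given a class $C\subseteq V$, a trace is *full* if it meets $C$ and has maximum size among the traces that do. We call $C$ *removable* if the following holds.

> $(*)$ For every full trace $E$ and every trace $X$ with $X\cap E\cap C\ne\emptyset$, some move $X\to E$ is the identity on $X\cap E$.

**Algorithm 1.** Existence of an optimal acyclic approximation.

1. While some atom $e$ satisfies $q\rightsquigarrow q\setminus\{e\}$, delete $e$.
2. Reject if some move on a single variable is not reversible. Otherwise set $V=\mathrm{var}(q)$.
3. While $V\neq\emptyset$: reject if some move on a trace of $V$ is not reversible, or if no class in $V$ is removable. Otherwise delete a removable class from $V$.
4. Accept.

By (G4), the algorithm runs in polynomial time. By (G1) and (G2), Step 1 does not change the safe acyclic queries. The unraveling of the reduced query maps to that of the original one. We may therefore let $q$ denote the query after Step 1.

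**Lemma C.1.** *If $q$ has an optimal approximation in $\mathsf{GHW}(1)$, then Algorithm 1 accepts.*

*Proof.* Let $T$ be an optimal core and $h:T\to q$. Since $q\rightsquigarrow T\to h(T)$, Step 1 ensures that $q=h(T)$. So every covered set of $q$ is $h(X)$ for a local set $X$.

Let $f$ be a move on $h(X)$, and let $g$ be a winning position into $T$ on the existential variables in its image. By Lemma A.2(a), $gfh$ agrees on $X$ with an automorphism $\gamma$. Hence $f$ is reversible, with inverse $h\gamma^{-1}g$. Lemma A.2 also shows that the preimages of the classes are exactly the orbits of $\Gamma$.

Let $V$ be any nonempty union of classes, and put $V'=h^{-1}(V)$. Root $\mathcal D$, and choose $u\in V'$ whose highest bag is deepest. That bag contains all variables of $V'$ that share an atom with $u$, and it is covered by one atom. So one trace $N_u$ of $V'$ contains all traces of $V'$ through $u$. By symmetry, each $v\in\Gamma u$ has such a trace $N_v$, of the same size.

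We verify $(*)$ for $C=h(\Gamma u)$. Let $a\in X\cap E\cap C$. As $E$ is full, $E=h(N_v)$ for some $v$ with $h(v)=a$. The inverse $E\to N_v$ is winning, so some winning position $g$ on $X$ agrees with it on $X\cap E$. The set $g(X)$ is covered, contains $v$, and lies in $V'$ by Lemma A.2(c). Hence $g(X)\subseteq N_v$, and $hg$ is the required move. ∎

**Lemma C.2.** *If Algorithm 1 accepts, then $U^1_n(q)$ is optimal.*

*Proof.* Let $V_0\supsetneq\dots\supsetneq V_t=\emptyset$ be the values of $V$, so that $t\le n$. By downward induction we construct nonempty families $\mathcal S_i$ of positions from $q$ to $U^1_n(q)$, with domains in $V_i$, such that:

1. every member survives $i$ rounds;
2. $gf\in\mathcal S_i$ whenever $g\in\mathcal S_i$ and $f$ is a move into the domain of $g$;
3. every member extends to a member on any trace of $V_i$ that contains its domain.

Property 2 includes closure under restriction. So $\mathcal S_0$ has the forth property, and Lemma A.1 applies.

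By (G3), we can let $\mathcal S_t$ consist of the empty position. Given $\mathcal S_{i+1}$, put $C=V_i\setminus V_{i+1}$. Every $a\in C$ lies in a full trace of $V_i$. Indeed, take any full trace and extend to it a move that sends one of its elements in $C$ to $a$. The extension is injective, and its image lies in a trace.

Obtain $\mathcal S_i$ by adding to $\mathcal S_{i+1}$ all maps $gf$ where:

- $g$ is a position on a full trace $E$ that survives $i$ rounds;
- the restriction of $g$ to $E\setminus C$ belongs to $\mathcal S_{i+1}$;
- $f$ is a move into $E$.

Properties 1 and 2 follow from (G1). A member whose domain avoids $C$ already belongs to $\mathcal S_{i+1}$. For property 3, take a member with domain $Y$ inside a trace $X$.

Suppose first that $Y$ meets $C$, and write the member as $gf$ with $f:Y\to E$. Extend $f$ to a move $f_1$ on $X$, whose image lies in some trace $X_1$. By $(*)$ there is a move $f_2:X_1\to E$ that fixes $f(Y)$ pointwise. Then $gf_2f_1$ is the required extension.

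Suppose next that $Y$ avoids $C$. Extend the member within $\mathcal S_{i+1}$ to a position $g_1$ on $X\setminus C$. We are done unless $X$ contains some $a\in C$. In that case, take a full trace $E$ containing $a$ and a move $f:X\to E$ from $(*)$. This move is reversible, so $g_1f^{-1}$ on $f(X\setminus C)$ belongs to $\mathcal S_{i+1}$. Extend it within $\mathcal S_{i+1}$ to $E\setminus C$. The result survives $i+1$ rounds, so it extends to a position $g$ on $E$ that survives $i$ rounds. Then $gf\in\mathcal S_i$ extends $g_1$. ∎

## D Details of Theorems 3.2 and 3.3 for $k\ge2$

Let $T$ be an optimal core of $q$, with automorphism group $\Gamma$. Put $V=\mathrm{var}(T)$. If $V=\emptyset$, then $T$ is a subquery of $q$ and the bounds below are immediate, so assume $V\ne\emptyset$.

Let $G$ be the graph on $V$ in which two distinct variables are adjacent if they share an atom. For $K\subseteq V$, let $N(K)$ be its set of neighbors outside $K$, and let $N[K]=K\cup N(K)$.

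We choose the decomposition $\mathcal D$ so that **the number of pairs of variables that share a bag is minimum**. We write $\mathcal D_a$ for the subtree of bags containing $a$. For connected $K$, we write $\mathcal D_K$ for the subtree of bags meeting $K$.

### D.1 Regions and twins

Given $h:T\to q$, an *$h$-walk* from $a$ to $b$ is a sequence of edges $(c_1,d_1),\dots,(c_\ell,d_\ell)$ of $G$ whose images under $h$ form a walk from $h(a)$ to $h(b)$. The next lemma is where we use $k\ge2$.

**Lemma D.1.** *Let $\{a,b\}$ be local. For every $h$-walk from $a$ to $b$, there are $\gamma_i\in\Gamma$ such that the edges $(\gamma_ic_i,\gamma_id_i)$ form a walk from $a$ to $b$ in $G$.*

*Proof.* Start from the winning position $h(a)\mapsto a$, $h(b)\mapsto b$ of Lemma A.2(b). If $\ell=0$, that lemma gives $a=b$. Otherwise apply the forth property successively to the sets $\{h(c_i),h(d_i),h(b)\}$, each of which is covered by two atoms. All answers $g_i$ send $h(b)$ to $b$, and consecutive answers agree at the common point of the walk. By Lemma A.2(a), $g_ih$ agrees on $\{c_i,d_i\}$ with an automorphism $\gamma_i$. ∎

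A *region* is a connected component of $G[O]$ for some $\Gamma$-invariant set $O$. The *translates* $\gamma K$ of a region $K$ are the components of $G[\Gamma K]$. Distinct translates are therefore disjoint and non-adjacent.

Suppose that $\delta\in\Gamma$ fixes $N(K)$ pointwise. The map that equals $\delta$ on $K$ and the identity elsewhere is then an endomorphism. Since $T$ is a core, we obtain:

> **(Folding)** This map is an automorphism. In particular, $\delta K=K$.

Two distinct translates of a region are *twins* if, for some $h:T\to q$, they are joined by a sequence of translates in which consecutive members have intersecting $h$-images. This relation is $\Gamma$-invariant.

**Lemma D.2.** *Let $K,K'$ be twins, and let $\{a,b\}$ be local with $a\in N[K]$ and $b\in N[K']$. Then $b\in N[\delta K]$ for some $\delta\in\Gamma$ that fixes $a$.*

*Proof.* There is an $h$-walk from $a$ to $b$ inside $G[\Gamma K]$, apart from a first edge from $a$ into $K$ if $a\notin K$, and a last edge from $K'$ to $b$ if $b\notin K'$. Apply Lemma D.1. Take $\delta=\gamma_1$ if $a\notin K$, and the identity otherwise. The resulting walk starts in or enters $\delta K$, and stays there except possibly at its last step. ∎

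If $a\in K$, then $\delta K=K$. Consequently, for twins $K,K'$,

$$\mathcal D_K\cap\mathcal D_{K'}=\emptyset,\qquad \mathcal D_K\cap\mathcal D_b=\emptyset\quad\text{for all }b\in N(K')\setminus N(K).\tag{1}$$

### D.2 Limbs

A region $K$ is a *limb* if it has a twin $K'$ such that $\{a,b\}$ is local for all $a\in N(K)$ and $b\in N(K')$. Translates of limbs are limbs. By folding, every limb has a neighbor.

**Lemma D.3.** *Let $K$ be a limb.*

*(a) $N(K)$ lies in a bag.*

*(b) No bag meets both $K$ and $V\setminus N[K]$.*

*(c) Any two limbs are either nested, or disjoint and non-adjacent.*

*Proof.* Let $K'=\eta K$ be a twin as in the definition.

(a) An edge of the tree $\mathcal D$ *separates* $a$ from $b$ if $\mathcal D_a$ and $\mathcal D_b$ lie entirely on different sides of it. Let $\sigma(a,b)$ be the number of such edges, and put
$$\Delta(a,b)=\sum_{\gamma\in\Gamma}\sigma(\gamma a,\gamma b).$$
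Choose $x,y\in N(K)$ that maximize $\Delta$, with value $M$. If $M=0$, the subtrees of the variables in $N(K)$ intersect pairwise, and the Helly property gives the claim. Suppose that $M>0$.

By Lemma D.2, any $a\in N(K)$ and $b\in N(K')$ are neighbors of a common translate of $K$. As $\Delta$ is invariant,
$$\Delta(a,b)\le M\qquad\text{for all }a\in N(K),\ b\in N(K').\tag{2}$$
Put $x'=\eta x$ and $y'=\eta y$, and let
$$X=\{x,y\}\setminus N(K'),\qquad X'=\{x',y'\}\setminus N(K).$$

By (1), the subtree $\mathcal D_{K'}$ and all the $\mathcal D_b$ with $b\in X'$ lie in a single component of $\mathcal D-\mathcal D_K$. Let $\varepsilon_0$ be the edge that joins this component to $\mathcal D_K$.

Consider an edge $\varepsilon$ that separates $x$ from $y$. Both its ends lie in $\mathcal D_K$, so that component lies on one side of $\varepsilon$. One of $x,y$, call it $z$, lies on the other side. Then $\mathcal D_z$ misses $\mathcal D_{K'}$, so $z\in X$. Both $\varepsilon$ and $\varepsilon_0$ separate $z$ from every element of $X'$.

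The same reasoning applies with the twins exchanged, and after applying any $\gamma\in\Gamma$. Since $\Delta(x,y)=\Delta(x',y')>0$, both $X$ and $X'$ are nonempty.

Pick $a\in X$ and $b\in X'$ uniformly at random. Every edge that separates $x$ from $y$, or $x'$ from $y'$, separates $a$ from $b$ with probability at least $1/2$. These two sets of edges lie in the disjoint trees $\mathcal D_K$ and $\mathcal D_{K'}$. Hence
$$\mathbb E\,\sigma(a,b)\ \ge\ \tfrac12\sigma(x,y)+\tfrac12\sigma(x',y').$$
The edge $\varepsilon_0$ lies in neither tree, so the inequality is strict when $\sigma(x,y)>0$. Summing the corresponding inequalities over $\Gamma$ gives $\mathbb E\,\Delta(a,b)>M$, which contradicts (2).

(b) Take two copies of $\mathcal D$. Intersect the bags of one with $N[K]$, and those of the other with $V\setminus K$. Join the two copies of a node whose bag contains $N(K)$. This is a decomposition of width $k$. No new pair shares a bag, and no bag meets both $K$ and $V\setminus N[K]$. By the choice of $\mathcal D$, no bag did so before.

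(c) We first show that each $x\in N(K)$ is fixed by some $\delta\in\Gamma$ with $\delta K\ne K$. If $x\in N(K')$, let $b$ be a neighbor of $x$ in $K'$. Otherwise choose $b\in N(K')\setminus N(K)$, which is possible because the two neighborhoods have the same size. In both cases $\{x,b\}$ is local and $b\notin N[K]$, so Lemma D.2 provides $\delta$.

Suppose that limbs $K,L$ violate the claim. Then $K\cup L$ is connected and properly contains each of them. So there are $x\in N(K)\cap L$ and $y\in N(L)\cap K$. Choose $\delta$ for $x$ as above. Since $\delta$ fixes $x$, we have $\delta L=L$. Thus $y$ and $\delta y$ belong to $N(L)$, and they share a bag by (a). But $y\in K$ and $\delta y\in\delta K\subseteq V\setminus N[K]$, which contradicts (b). ∎

### D.3 Growing a limb

**Lemma D.4.** *Let a group act by automorphisms on a finite connected graph $J$, with at most two orbits on vertices. Suppose that $J$ has a tree decomposition in which vertices of a common bag are at distance at most $\ell$ in $J$. Then some bag contains at least a fraction $1/(4\ell+6)$ of some orbit.*

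*Proof.* Let $D$ be the diameter of $J$. For each tree edge, let $S$ be the intersection of its two bags. Orient the edge towards a side if that side contains a vertex at distance more than $D/2$ from $S$. No edge gets both orientations, since every path between the two sides meets $S$.

Some node has no outgoing edge, and every vertex is within distance $D/2$ of its bag. A vertex $b$ of that bag therefore has eccentricity at most $\ell+D/2$. Every vertex is within distance $1$ of the orbit of $b$. Hence $D\le\ell+D/2+1$, that is, $D\le2\ell+2$.

Now take a bag $B$ such that each component of $J-B$ contains at most half of the vertices. Every tree decomposition has one. Choose two vertices independently and uniformly, and then a uniformly random shortest path between them. This path meets $B$ with probability at least $1/2$.

The distribution of the path is invariant under the group. So its expected number of vertices in $B$ is at most $\rho(D+1)$, where $\rho$ is the largest fraction of an orbit contained in $B$. Thus $\rho\ge1/(2D+2)\ge1/(4\ell+6)$. ∎

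Fix $u\in V$. Call a region $K$ containing $u$ *light* if
$$|K\cap\Gamma u|\le|h(K\cap\Gamma u)|^8\qquad\text{for every }h:T\to q.$$
The same inequality then holds for each translate of $K$, since $h\gamma$ is also a homomorphism.

**Lemma D.5.** *The variable $u$ lies in a light region that is a limb or contains $\Gamma u$.*

*Proof.* We find a light region and then enlarge it.

▷ *The first region.* Let $K$ be the component of $u$ in $G[\Gamma u]$. Its stabilizer acts transitively on it. Fix $h$ and put $\kappa=|h(K)|$. By Lemma A.2(b), a bag contains at most $\kappa$ variables of $K$. By Lemma D.1, any two of these are at distance at most $\kappa-1$ in $G[K]$.

Lemma D.4 gives $|K|\le\kappa(4\kappa+2)$, which is at most $\kappa^8$ if $\kappa\ge2$. If $\kappa=1$, then $|K|=1$, because adjacent variables have different images. So $K$ is light.

Now let $K$ be any light region. If $N(K)=\emptyset$, then $K\supseteq\Gamma u$ by folding. It therefore suffices to find a larger light region when $N(K)\ne\emptyset$ and $K$ is not a limb.

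▷ *Some $x\in N(K)$ is adjacent to no pair of twins among the translates of $K$.* Suppose otherwise. By symmetry, every variable in $\Gamma N(K)$ is then adjacent to such a pair. Root $\mathcal D$, and choose $x\in\Gamma N(K)$ whose highest node $t$ is deepest. Let $K_1,K_2$ be twins adjacent to $x$.

By (1) we may assume that $t\notin\mathcal D_{K_2}$, so $\mathcal D_{K_2}$ lies strictly below $t$. For each $z\in N(K_2)$, the subtree $\mathcal D_z$ meets $\mathcal D_{K_2}$, and its highest node is no deeper than $t$. Hence the bag of $t$ contains $N(K_2)$.

If $t\notin\mathcal D_{K_1}$, this bag contains $N(K_1)$ for the same reason. If $t\in\mathcal D_{K_1}$, then (1) gives $N(K_2)\subseteq N(K_1)$, and these sets are equal because they have the same size. In both cases $K_1$ is a limb, and so is $K$. This is a contradiction.

▷ *The larger region.* Take $x$ as in the last step, and let $K^+$ be the component of $G[\Gamma K\cup\Gamma x]$ that contains $K$. Call the translates of $K$ inside $K^+$ *lines*, and the variables in $K^+\cap\Gamma x$ *points*. Let $J$ be obtained from $G[K^+]$ by contracting each line to a vertex. It inherits a tree decomposition from $\mathcal D$, in which a line belongs to every bag that meets it.

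The stabilizer of $K^+$ is transitive on lines and on points. Suppose that there are $m$ lines, that each line is adjacent to $r$ points, and that each point is adjacent to $s$ lines. Then there are $mr/s$ points.

Fix $h$. Partition the lines into *clusters*, the classes of the equivalence relation generated by having intersecting $h$-images. Let $\kappa$ be the number of clusters. Distinct lines in a cluster are twins, so $s\le\kappa$ by the choice of $x$. We claim that
$$m\le\kappa^8.\tag{3}$$

First we bound distances within a bag. In $J$, identify the lines of each cluster, and identify points with the same image. The resulting graph is connected, and each of its vertices is a cluster or is adjacent to one. A shortest path has at most three vertices in the closed neighborhood of any cluster, so the diameter is at most $3\kappa-1$.

Any two variables of $K^+$ are therefore joined by an $h$-walk inside $K^+$ with at most $3\kappa-1$ edges outside $G[\Gamma K]$. For a local pair, Lemma D.1 turns this into a walk in $G$. That walk stays in $\Gamma K\cup\Gamma x$, and hence in $K^+$. So vertices in a common bag of $J$ are at distance at most $3\kappa-1$.

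Next we bound the contents of a bag. By (1), it contains at most one line from each cluster, which is a fraction at most $\kappa/m$ of the lines. If two points of the bag are adjacent to lines of the same cluster, then they are adjacent to a common line, by Lemma D.2. So the bag contains at most $sr$ points for each cluster. Its fraction of the points is at most
$$\frac{\kappa sr}{mr/s}\le\frac{\kappa^3}{m}.$$

Lemma D.4 now gives $m\le\kappa^3(12\kappa+2)$, which implies (3) for $\kappa\ge2$. If $\kappa=1$, then each point is adjacent to exactly one line. Adjacent points share a bag, so they have the same line. Connectivity then gives $m=1$. This proves (3).

Different clusters have disjoint images, and $K$ is light. Therefore
$$|h(K^+\cap\Gamma u)|^8\ \ge\ \kappa^8\,|K\cap\Gamma u|\ \ge\ m\,|K\cap\Gamma u|\ =\ |K^+\cap\Gamma u|.$$
So $K^+$ is light, and it properly contains $K$. ∎

### D.4 Proof of Theorem 3.2

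Let $\mathcal L$ consist of $V$ and all limbs. By Lemma D.3(c), inclusion makes $\mathcal L$ a rooted tree, on which $\Gamma$ acts. The *block* $K^\circ$ of $K\in\mathcal L$ is $K$ minus its children. Put $B_K=K^\circ\cup N(K)$. Distinct children are non-adjacent, so $N(L)\subseteq B_K$ for every child $L$ of $K$.

A child of $K$ has a neighbor in $K$, so every block is nonempty. Sending a variable to the smallest member that contains it is thus an equivariant surjection $V\to\mathcal L$. By Lemma A.2(d), $\Gamma$ has at most $n$ orbits on $\mathcal L$. The members of a chain have different sizes, so a chain has at most $n$ members.

Fix $h:T\to q$, and let $u\in K^\circ$. If the region given by Lemma D.5 is a limb, it contains $K$. Otherwise it contains $\Gamma u$. In both cases $|K^\circ\cap\Gamma u|\le|h(\Gamma u)|^8$. Different orbits have disjoint images, and $h$ is injective on the local set $N(K)$. Hence
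$$|K^\circ|\le n^8,\qquad |B_K|\le n^8+n.\tag{4}$$

Restrict $\mathcal D$ to $B_K$, and repeatedly contract a tree edge whose two bags are nested. This leaves a tree $\mathcal D(K)$ with at most $|B_K|$ nodes. Root it at a bag containing $N(K)$. For each child $L$ of $K$, attach the root of $\mathcal D(L)$ to a bag of $\mathcal D(K)$ containing $N(L)$. These bags exist by Lemma D.3(a).

The result is a decomposition of $T$ of width $k$, with at most $n(n^8+n)\le2n^9$ nodes on each branch. Let $d=2n^9$. By (G3) and (G1), the empty position from $T$ to $U^k_d(q)$ survives $d$ rounds. By (G2), $T\to U^k_d(q)$. The safe query $U^k_d(q)$ is thus contained in $T$, and is optimal. ∎

### D.5 Membership in NP

From now on $k$ is fixed, and "polynomial" refers to $n$.

**Calls and bodies.** Let $K_0=V,K_1,\dots,K_t$ represent the orbits on $\mathcal L$, in order of non-increasing size. Let $\bar s_i$ enumerate $N(K_i)$, and let $S_i$ be a new relation symbol. The symbol $S_0$ has arity zero.

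We call $S_i(\gamma\bar s_i)$ a *call* of $\gamma K_i$. By folding, a call determines its member of $\mathcal L$. Let $T^*$ be $T$ together with all calls. The group $\Gamma$ acts on $T^*$.

The *body* of $K\in\mathcal L$ consists of the atoms $e$ of $T$ with $\mathrm{var}(e)\subseteq B_K$, and all calls of the children of $K$. Each of these lies within a bag of $\mathcal D(K)$. As $h$ is injective on bags, a bag accounts for at most $n$ atoms of $T$. It also accounts for at most $n^k$ calls per symbol, by (G4) applied to the positions $h\gamma$ on $N(K_i)$. By (4), bodies have polynomial size. In particular, each $K$ has polynomially many children.

For an atom $e$ of $T$, the members of $\mathcal L$ that meet $\mathrm{var}(e)$ form a chain. Let $K(e)$ be the smallest of them, or $V$ if there is none. Then $e$ belongs to the body of $K(e)$.

**Lemma D.6.** *The group $\Gamma$ has polynomially many orbits on tuples of at most $k$ atoms of $T$.*

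*Proof.* Fix atoms $e_1,\dots,e_j$ with $j<k$. By induction, it suffices to show that their stabilizer has polynomially many orbits on atoms.

Let $\mathcal K$ consist of $V$ and all members that contain some $K(e_i)$. It has at most $kn$ members. Only polynomially many atoms $e$ have $K(e)\in\mathcal K$. Every other atom meets a limb $L\notin\mathcal K$ whose parent is in $\mathcal K$. There are polynomially many such limbs, and no $e_i$ meets any of them.

Fix such an $L$. If $e$ and $\gamma e$ both meet $L$, then $\gamma L=L$, since distinct translates are disjoint and non-adjacent. By Lemma A.2(d), the stabilizer of $L$ therefore has at most $n$ orbits on the atoms that meet $L$.

This stabilizer induces at most $n^k$ permutations of $N(L)$, by (G4) and the injectivity of $h$ on $N(L)$. So its subgroup that fixes $N(L)$ pointwise has at most $n^{k+1}$ orbits on those atoms. By folding, each element of this subgroup can be replaced by the identity outside $L$. It then fixes $e_1,\dots,e_j$, and acts as before on the atoms that meet $L$. ∎

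**The certificate.** A *program* is a list of rules $S_i(\bar x_i)\leftarrow Q_i$ for $0\le i\le t$, where $\bar x_0$ is empty. Each $Q_i$ consists of ordinary atoms and calls $S_j(\bar y)$ with $j>i$. The arguments of a head or call are distinct non-parameter variables. Parameters are shared by all rules.

Each rule comes with a tree decomposition of its non-parameter variables. The head, each call and each ordinary atom must lie within a bag. Each bag must be covered by at most $k$ ordinary atoms of that rule.

An *expansion* is obtained from $\{S_0\}$ by repeatedly choosing a call and adding a copy of the right-hand side of its rule, with fresh variables outside the head. The call itself is kept. Expanding every call once, until none is left unexpanded, gives a finite expansion $F$. Let $T'$ be its set of ordinary atoms. Gluing the decompositions shows that $T'\in\mathsf{GHW}(k)$.

A *certificate* consists of:

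1. a program with $T'\to q$;
2. a nonempty list of pairs $(P,f)$, where $P$ is an expansion and $f$ is a position from $q$ to $P$ on a $k$-union;
3. for each listed $(P,f)$ and each $k$-union $Y$: a listed pair $(P',f')$ with domain $Y$, an expansion $P''$ that continues $P$, and a homomorphism $\delta:P'\to P''$ such that $\delta f'$ agrees with $f$ where both are defined.

Homomorphisms between expansions must preserve calls as well as ordinary atoms.

Items 2 and 3 can be checked directly. To check $T'\to q$, compute the relation that each $S_i$ defines in $q$, from the last rule to the first. Each bag has at most $n^k$ candidate assignments, and the head lies in a bag. So dynamic programming over the given decompositions takes polynomial time.

**Soundness.** Every call in $F$ has been expanded. Hence every expansion maps to $F$, and every homomorphism from an expansion to $F$ extends to any continuation of that expansion.

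Consider all positions $gf$, where $(P,f)$ is listed and $g:P\to F$ is a homomorphism. This family is nonempty. Given $gf$ and a $k$-union $Y$, take the data of item 3 and extend $g$ to $g'':P''\to F$. Then $g''\delta f'$ belongs to the family and agrees with $gf$ where both are defined. The family, together with its restrictions, thus has the forth property. So $q\rightsquigarrow T'$, and $T'$ is optimal by Lemma A.1.

**Completeness.** Given the optimal core $T$, use the head $S_i(\bar s_i)$, the body of $K_i$, and the decomposition $\mathcal D(K_i)$ for rule $i$.

To cover a bag $B$ within its rule, take at most $k$ atoms of $T$ that cover it. Add a copy of each, in which the existential variables outside $B$ are replaced by fresh *auxiliary* variables. Give each copy its own leaf bag next to $B$. The program has polynomial size. Every call in $T^*$ extends to a match of its rule in $T^*$, so $T'\to T\to q$.

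Let $\mathcal K\subseteq\mathcal L$ be nonempty and closed under ancestors. Form $P(\mathcal K)$ by expanding, from the root down, one call for each member of $\mathcal K$. The call of each member, and an automorphism producing it, are fixed in advance. We use this automorphism to name the new non-auxiliary variables by the elements of the member's block. Then:

- $P(\mathcal K)$ contains the bodies of all members of $\mathcal K$;
- there is a homomorphism $\pi:P(\mathcal K)\to T^*$ that moves only auxiliary variables;
- enlarging $\mathcal K$ continues the expansion.

Every atom of $T^*$ other than $S_0$ lies in a body, and chains have at most $n$ members. So any polynomial-size set of atoms of $T^*$ is contained in some $P(\mathcal K)$ of polynomial size.

A winning position from $q$ to $T$ on a given $k$-union is determined by a tuple of at most $k$ atoms of $T$. By Lemma D.6, these positions fall into polynomially many orbits. List one position $f$ from each orbit. Pair it with a polynomial-size expansion $P=P(\mathcal K)$ that contains the images of all atoms within its domain.

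Given a listed $(P,f)$ and a $k$-union $Y$, there is a winning answer on $Y$. It has the form $\gamma f'$ for some $\gamma\in\Gamma$ and some listed $(P',f')$. Put $\delta=\gamma\pi:P'\to T^*$. Continue $P$ to a polynomial-size expansion $P''$ that contains the image of $\delta$. Since $\delta f'=\gamma f'$, item 3 holds. The whole certificate has polynomial size. ∎

### D.6 NP-hardness

For every fixed $k\ge2$, it is NP-hard to decide whether a hypergraph $H$ has generalized hypertree width at most $k$. This is proved in [11] for $k\ge3$ and in [10] for $k=2$.

Let $q$ have no parameters, and one atom for each hyperedge of $H$, each with its own relation symbol. If $H$ has width at most $k$, then $q$ is its own optimal approximation.

Conversely, let $T$ be an optimal core of $q$. No symbol is repeated in $q$, so the homomorphism $h:T\to q$ is unique. Hence $h\gamma=h$ for all $\gamma\in\Gamma$.

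Suppose that $K$ is a limb, as witnessed by the twin $\eta K$. For each $x\in N(K)$, the set $\{x,\eta x\}$ is local and $h(x)=h(\eta x)$. Thus $\eta x=x$ by Lemma A.2(b). Folding gives $\eta K=K$, a contradiction.

So there are no limbs, and Lemma D.5 gives $|\Gamma u|\le|h(\Gamma u)|^8=1$ for every $u$. By Lemma A.2(d), $h$ is injective. Since $q\rightsquigarrow T$, every symbol of $q$ occurs in $T$. Hence $h$ is an isomorphism, and $H$ has width at most $k$. This completes the proof of Theorem 3.3. ∎

### D.7 Details of Example 3.2

Clearly $T_r\to q_r$. For a decomposition of width two, use a bag for each copy of $s_{i-1}$ with its four $z$-variables, and a bag for each copy of $s_i$ with its three $E_i$-neighbors.

To show $q_r\rightsquigarrow T_r$, allow two kinds of positions.

- On a covered set with at most three variables $z_{i,a}$ for each $i$, choose a branch of $T_r$. Send each $s_i$ to its copy on that branch, and send the $z_{i,a}$ injectively to the three $E_i$-neighbors of this copy.
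- Every other covered set lies in $\{s_{i-1},z_{i,1},\dots,z_{i,4}\}$ for some $i$. Here choose any copy of $s_{i-1}$ and any bijection onto its four $z$-variables.

From a position of the first kind, answer by keeping the branch and extending the partial injections. When passing from the second kind to the first, at most three of the four variables remain, so some branch accommodates their images. Sets of the second kind at different levels are disjoint. The forth property follows, and $T_r$ is optimal by Lemma A.1.

Finally, an endomorphism of $T_r$ fixes the copy of $s_0$. It maps the four $z$-variables of each copy of $s_{i-1}$ bijectively to those of its image, and therefore does the same for the four attached copies of $s_i$. By induction it is a bijection, so $T_r$ is a core. ∎
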